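\documentclass[11pt,leqno,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[margin=25mm]{geometry}

\def\b#1{\mathbf{#1}}
\def\T{\mathbf T}\def\RR{\mathbb R}\def\CC{\mathbb C}\def\EE{\mathbb E}
\def\uno{\mathbf 1}\def\ep{\varepsilon}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Extrapolation at almost the Chebyshev rate for symmetric analytic iterations and tensor $\ell^p$-eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a nonlinear fixed-point sequence can be accelerated, in exact arithmetic, by combining its terms without restarting. In the first part we consider maps that have a self-adjoint Jacobian at each iterate $\b v_k$ and send a complex unit ball around it holomorphically into the same ball around $\b v_{k+1}$. We assume that $\sum_k(k+1)\|\b v_{k+1}-\b v_k\|^2\le R^2$. For every $\theta>0$, we prove that bounded holomorphic functions of $\b v_N$ can be extrapolated from their values at $\b v_0,\dots,\b v_h$ with error $C\exp(-ch(h/N)^{1+\theta})$. The constants depend only on $\theta$ and $R$, and $R$ need not be small.

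In the second part we give a parameter-free, positivity-preserving extrapolation of the unshifted power method for the Perron $\ell^p$-eigenvector. For symmetric nonnegative tensors with $d\ge3$ modes and no zero slice, and for $d<p\le d+1$, it converges from every positive vector with factor $\exp(-c(p-d)^{1/2+\theta})$ per step. The worst-case factor of the power method is $1-\Theta(p-d)$. Here $c$ depends only on $d$, $\theta$ and a weighted distance between the starting vector and the eigenvector. No extrapolation rule attains an exponent below $1/2$, and the weighted distance cannot be replaced by the Hilbert distance.

\vspace{.5em}
\noindent{\bf AMS} 15A69, 47J26, 65B05, 65B99, 65F15
\end{abstract}

\section{Introduction}
A square tensor with $d$ modes defines a polynomial map $T$ of degree $d-1$ on $\RR^n$. If the tensor is nonnegative, has no zero slice and $p>d$, the equation $T(\b x)=\lambda\b x^{p-1}$ has a unique normalized positive solution, the Perron $\ell^p$-eigenvector. The power method converges to it from any positive vector \cite{gautier}; see \cite{friedland,lins} for the case $p=d$. In the worst case, each additional digit costs a number of steps of order $1/(p-d)$.

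Cipolla, Redivo-Zaglia and Tudisco \cite{cipolla} observed slow convergence on network data with $p\approx d$, and showed experimentally that extrapolation by the topological $\ep$-algorithm is an effective remedy. In their work the auxiliary vector of that algorithm is chosen heuristically, and the positivity of the extrapolated vectors is observed but not proved. Their experiments raise a basic question: how much can provably be gained by extrapolating a \emph{nonlinear} sequence?

For a linear iteration whose matrix is symmetric with spectral radius $1-\tau$, the answer is classical. Chebyshev coefficients reduce the cost per digit from $\tau^{-1}$ to $\tau^{-1/2}$; see \cite{brezinski,jbilou,sidibook} for accounts of vector extrapolation. The nonlinear results known to us treat the sequence as a perturbation of a linear one. The Chebyshev coefficients for $h$ terms are exponentially large in $h$, so this approach gives the Chebyshev rate only as the starting point tends to the solution \cite{scieur}; see also \cite{barre,sidi}. The quadratic convergence of restarted schemes is also local, and in general it needs a window as long as the dimension \cite{leferrand}. Recent results on Anderson acceleration, such as \cite{lerman,quartz}, concern a different situation, in which the combined vector is fed back into the iteration at every step.

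In this work we show that, for analytic maps with self-adjoint Jacobians, almost the full Chebyshev gain is available far from the solution. Section \ref{sec:tensor} recalls the eigenvalue problem and extends the power map to complex vectors. Section \ref{sec:general} gives the precise hypotheses, in Definition \ref{def:regular}, and proves our main result, Theorem \ref{thm:main}: the first $h$ iterates suffice to predict almost $h^2$ iterates, with constants independent of the dimension. We also apply it to gradient descent. In Section \ref{sec:method} we introduce an extrapolated power method that needs no auxiliary vector and always returns a positive vector. For symmetric tensors with $d\ge3$ and $d<p\le d+1$, its cost per digit is $O((p-d)^{-1/2-\theta})$ for every $\theta>0$, with a constant that depends on a weighted distance from the starting vector to the eigenvector. We conclude that section with lower bounds valid for all extrapolation rules.

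All results are in exact arithmetic. We do not analyze the $\ep$-algorithm itself, nor the nonzero shifts of \cite{cipolla}.

\section{Tensor $\ell^p$-eigenvectors and the power sequence}\label{sec:tensor}
For a tensor $\T=(t_{i_1\dots i_d})$ with $d\ge2$ modes of size $n$, let
$$
T(\b x)_i=\sum_{i_2,\dots,i_d}t_{ii_2\dots i_d}\,x_{i_2}\cdots x_{i_d}.
$$
The tensor is symmetric if its entries do not change when the indices are permuted. Products, quotients and scalar functions of vectors are taken entrywise, and $\uno$ is the vector of ones. We always assume that
$$
\T\ge0,\qquad T(\uno)>0,\qquad p>d,
$$
and we write $\gamma=(d-1)/(p-1)$ and $\tau=1-\gamma$.

\begin{theorem}[\cite{gautier}]\label{thm:PF}
There is exactly one $\b u>0$ with $\|\b u\|_p=1$ such that $T(\b u)=\lambda\b u^{p-1}$ for some $\lambda>0$.
\end{theorem}

Given $\b x_0>0$, the power sequence is
\begin{equation}\label{eq:power}
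\b x_{k+1}=T(\b x_k)^{1/(p-1)}\big/\big\|T(\b x_k)^{1/(p-1)}\big\|_p .
\end{equation}
We measure errors by the Hilbert distance $d_H(\b x,\b y)=\max_{i,j}\log\frac{x_iy_j}{y_ix_j}$.

Dividing $\T$ by $\lambda$ changes neither $\b u$ nor \eqref{eq:power}, so in the proofs we may take $\lambda=1$. In logarithmic coordinates the power map becomes
\begin{equation}\label{eq:F}
F(\b v)_i=\frac1{p-1}\log\frac{T(\b ue^{\b v})_i}{u_i^{p-1}} .
\end{equation}
The quotient in \eqref{eq:F} is a convex combination of the numbers $\exp(v_{i_2}+\dots+v_{i_d})$. The map $F$ preserves the order, $F(\b 0)=\b 0$, and $F(\b v+t\uno)=F(\b v)+\gamma t\uno$. It is therefore a $\gamma$-contraction for $\|\cdot\|_\infty$.

If $\b ue^{\b v_0}$ is any positive multiple of $\b x_0$ and $\b v_{k+1}=F(\b v_k)$, then $\b ue^{\b v_k}$ is a multiple of $\b x_k$. Hence $d_H(\b x_k,\b u)\le\gamma^kd_H(\b x_0,\b u)$, with equality for diagonal tensors. We will need a complex form of this estimate, in the spirit of the complex cone contractions of Rugh \cite{rugh}.

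\begin{lemma}\label{lem:strip}
Let $\Sigma=\{z\in\CC:(d-1)|\im z|<\pi/2\}$. Then $F$ extends to a holomorphic map of $\Sigma^n$ into itself. If $(d-1)\|\im\b z\|_\infty<\pi/4$, then $\|F^m(\b z)\|_\infty\le\sqrt2\,\gamma^m\|\b z\|_\infty$ for all $m\ge0$.
\end{lemma}
\begin{proof}
On $\Sigma^n$ the numbers $\exp(z_{i_2}+\dots+z_{i_d})$ lie in the open right half-plane, and so do their convex combinations. With the principal logarithm, $F/\gamma$ thus maps $\Sigma^n$ holomorphically into itself and fixes $\b0$.

Let $\delta(z)$ be the distance from $0$ to $z$ in the hyperbolic metric $|dz|/\cos((d-1)\im z)$ of $\Sigma$, and put $\delta(\b z)=\max_i\delta(z_i)$. The Schwarz lemma for the polydisc gives $\delta(F(\b z)/\gamma)\le\delta(\b z)$. Multiplication by $\gamma$ multiplies the hyperbolic length of a curve by at most $\gamma$, so $\delta(F(\b z))\le\gamma\delta(\b z)$. Finally $|z|\le\delta(z)$ on $\Sigma$, while integration along a segment gives $\delta(z)\le\sqrt2|z|$ if $(d-1)|\im z|<\pi/4$.
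\end{proof}

\section{Extrapolation for analytic fixed-point iterations}\label{sec:general}
In this section $F$ is a general map and $\b v_{k+1}=F(\b v_k)$ is an orbit in $\CC^n$.

\begin{definition}\label{def:regular}
The orbit is \emph{$R$-regular} if, for each $k\ge0$, there is an inner product on $\CC^n$, with norm $\|\cdot\|_{(k)}$ and open unit ball $B_k$, such that:
\begin{enumerate}
\item $F$ is holomorphic on $\Omega=\bigcup_k(\b v_k+B_k)$, and $F(\b v_k+B_k)\subseteq\b v_{k+1}+B_k$ for all $k$;
\item $F'(\b v_k)$ is self-adjoint for the $k$-th inner product;
\item the step lengths $\ell_j=\sup_k\|\b v_{j+1}-\b v_j\|_{(k)}$ satisfy $\sum_{j\ge0}(j+1)\ell_j^2\le R^2$.
\end{enumerate}
\end{definition}

The norms are scaled so that the radius of analyticity is one. In our applications, $R$ is controlled by the distance from $\b v_0$ to the fixed point in these units. It may be arbitrarily large, so the orbit may pass through many regions with different Jacobians.

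For a polynomial $f(t)=\sum_kf_kt^k$, define the seminorm
\begin{equation}\label{eq:seminorm}
\|f\|_*=\sup\Big\{\Big|\sum_kf_k\psi(\b v_k)\Big| : \psi:\Omega\to\CC\text{ holomorphic},\ |\psi|\le1\Big\}.
\end{equation}
Clearly $\|f\|_*\le|f|_1:=\sum_k|f_k|$. By applying linear functionals, we also get $\|\sum_kf_k\psi(\b v_k)\|\le\|f\|_*\sup_\Omega\|\psi\|$ for holomorphic $\psi$ with values in a Hilbert space. Our aim is to approximate $t^N$ in this seminorm by a polynomial of much smaller degree.

\subsection{Chebyshev combinations of the iterates}
Following Koopman \cite{koopman}, we replace a nonlinear map by the linear operator of composition with it. The first lemma bounds polynomials in this operator when the map is linear and positive semidefinite.

\begin{lemma}\label{lem:linear}
Let $A$ be self-adjoint with spectrum in $[0,1]$. Let $\psi$ be holomorphic, with $|\psi|\le1$, on an open ball centered at $\b0$ for the same inner product. For every $\b w$ in the ball and every polynomial $f$,
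$$
\Big|\sum_jf_j\psi(A^j\b w)\Big|\le|f(0)|+\max_{[0,1]}|f'| .
$$
\end{lemma}
\begin{proof}
For $\re z>0$ define $A^z$ by the spectral theorem, with $0^z=0$. Since $\|A^z\|\le1$, the function $\psi(A^z\b w)/(z+1)$ is holomorphic for $\re z>0$. Its squared modulus has integral at most $\pi$ on each vertical line. By the Paley--Wiener theorem, this function equals $\int_0^\infty e^{-\mu z}g(\mu)\,d\mu$ for some $g$ with $\int_0^\infty|g|^2\le1/2$. Writing $t=e^{-\mu}$, we obtain
$$
\sum_{j\ge1}f_j\psi(A^j\b w)=\int_0^\infty\big(f(t)-f(0)+tf'(t)\big)g(\mu)\,d\mu .
$$
The expression in parentheses has modulus at most $2e^{-\mu}\max_{[0,1]}|f'|$, and $\int_0^\infty2e^{-\mu}|g(\mu)|\,d\mu\le1$ by the Cauchy--Schwarz inequality. The term $j=0$ contributes at most $|f(0)|$.
\end{proof}

Let $P_k$ and $Q_k$ be the Chebyshev polynomials of the first and second kind. By Markov's inequality, the bound in Lemma \ref{lem:linear} is at most $1+k^2$ for $f=P_k$, and at most $k^3$ for $f=Q_{k-1}$.

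The next lemma transfers these bounds to the nonlinear orbit. The piece of orbit involved must be short in length, but it may contain any number of steps.

\begin{lemma}\label{lem:cheb}
For every $\beta>0$ there are $M,\eta>0$, depending only on $\beta$, with the following property. Suppose that an $R$-regular orbit satisfies $\sum_{j_0\le i<j_2}\ell_i\le\eta$, where $j_0<j_2$. If $b\ge2$ is even, $k\ge0$, $j\ge j_0$ and $j+bk\le j_2$, then
$$
\|t^jP_k(t^b)\|_*\le Me^{\beta k}.
$$
\end{lemma}
\begin{proof}
Set
$$
M=2\sup_{m\ge0}(1+m^2)e^{-\beta m},\qquad Z=2+8\sum_{m\ge1}m^3e^{-\beta m},\qquad\eta=\frac1{3Z^2}.
$$
Choose $a$ with $j_0\le a<j_2$ and $\ell_a\le\eta/(j_2-j_0)$. All vector norms in this proof are $\|\cdot\|_{(a)}$. The map $G(\b w)=F(\b v_a+\b w)-\b v_{a+1}$ sends $B_a$ into itself and fixes $\b0$. By the Schwarz lemma, $\|G(\b w)\|\le\|\b w\|$, and $A=F'(\b v_a)$ has norm at most one. Since $b$ is even, the spectrum of $A^b$ lies in $[0,1]$.

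For $|\zeta|<Z$ and $\|\b w\|<1/Z$, consider
$$
F_\zeta(\b w)=\zeta^{-1}G(\zeta\b w)+\zeta(\b v_{a+1}-\b v_a).
$$
This map is holomorphic in $(\zeta,\b w)$, and
$$
F_0(\b w)=A\b w,\qquad F_1(\b w)=F(\b v_a+\b w)-\b v_a,\qquad\|F_\zeta(\b w)\|\le\|\b w\|+Z\ell_a .
$$
Put $\rho_i=2\eta+ibZ\ell_a$ for $0\le i\le k$. As $bk\le j_2-j_0$, we have $\rho_k\le(2+Z)\eta\le1/Z$. Hence, for $i<k$ and every $|\zeta|<Z$, the iterate $F_\zeta^b$ is defined on $\rho_iB_a$ and maps it into $\rho_{i+1}B_a$.

Let $X_i$ be the space of bounded holomorphic functions on $\rho_iB_a$, with the supremum norm. Define
$$
K\psi=\psi\circ F_1^b,\qquad K_0\psi=\psi\circ A^b,\qquad E=K-K_0 .
$$
The operators $K$ and $E$ map $X_{i+1}$ into $X_i$. The operator $K_0$ acts on each $X_i$ and commutes with restriction to smaller balls. For $\psi\in X_{i+1}$ and $\b w\in\rho_iB_a$, the function $\zeta\mapsto\psi(F_\zeta^b(\b w))$ is holomorphic and bounded by $\|\psi\|_{X_{i+1}}$ for $|\zeta|<Z$. Comparing its values at $1$ and $0$ by the Schwarz lemma gives
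\begin{equation}\label{eq:E}
\|E\psi\|_{X_i}\le\frac2Z\|\psi\|_{X_{i+1}} .
\end{equation}
This bound does not depend on $b$.

Now take a function as in \eqref{eq:seminorm}, translate it by $\b v_a$, and call its restriction $\psi_0\in X_k$. Let $\psi_m=P_m(K)\psi_0\in X_{k-m}$. Then $\psi_1=K_0\psi_0+E\psi_0$ and $\psi_{m+1}=2K_0\psi_m-\psi_{m-1}+2E\psi_m$. Solving this recurrence gives, on $\rho_{k-m}B_a$ and for $m\ge1$,
$$
\psi_m=P_m(K_0)\psi_0+Q_{m-1}(K_0)E\psi_0+2\sum_{i=1}^{m-1}Q_{m-1-i}(K_0)E\psi_i .
$$
By Lemma \ref{lem:linear} and \eqref{eq:E}, the norms $n_m=\|\psi_m\|_{X_{k-m}}$ satisfy
$$
n_m\le1+m^2+\frac4Z\sum_{i=0}^{m-1}(m-i)^3n_i .
$$
By the choice of $M$ and $Z$, induction yields $n_m\le Me^{\beta m}$. Finally $\|\b v_j-\b v_a\|\le\eta<\rho_0$, and $\psi_k(\b v_j-\b v_a)$ is the sum in \eqref{eq:seminorm} for $f=t^jP_k(t^b)$.
\end{proof}

\subsection{Convergence analysis}
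Fix $h\ge1$. A \emph{table of accuracy $a$ up to $J$} is a family of real polynomials $f^{(0)},\dots,f^{(J)}$, each of degree at most $h$, with $\|t^j-f^{(j)}\|_*\le e^{-a}$ for all $j\le J$. The monomials form a table of any accuracy up to $h$.

We extend this table in stages, giving up some accuracy at each stage, much as in analytic continuation along a chain of discs \cite{trefethen}. Each stage uses the truncated Chebyshev expansion of a monomial, due to Newman and Rivlin \cite{newman}, in the probabilistic form of Carne \cite{carne}.

\begin{lemma}\label{lem:extend}
For every $L\ge2$ there are $\eta>0$ and $a_*\ge6$, depending only on $L$, with the following property. Let $0\le j_0<j_1<j_2$ be integers such that
$$
j_2-j_0\le L(j_1-j_0),\qquad\sum_{j_0\le i<j_2}\ell_i\le\eta,\qquad a_*\le a\le\frac{j_1-j_0}2 .
$$
Then a table of accuracy $a$ up to $j_1$ extends to a table of accuracy $a/(100L)$ up to $j_2$. The new polynomials are combinations of the old ones, with coefficients that depend only on $j_0,j_1,j_2$ and $a$.
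\end{lemma}
\begin{proof}
Take $M$ and $\eta$ from Lemma \ref{lem:cheb} with $\beta=1/(16L)$. Let $m=\lfloor a/2\rfloor\ge a/3$, and let $b$ be the largest even integer not exceeding $(j_1-j_0)/(m+1)$. Since $j_1-j_0\ge2a\ge2(m+1)$, we have $b\ge2$ and $b\ge(j_1-j_0)/(4m)$.

For $j_1<j\le j_2$, write $j=j'+b\nu$ with $j_0\le j'<j_0+b$. Then $1\le\nu\le4Lm$. Let $q_k$ be the probability that a sum of $\nu$ independent uniform signs has absolute value $k$. Expanding $\cos^\nu\phi$ shows that $t^\nu=\sum_{k\le\nu}q_kP_k(t)$. Put
$$
g(t)=t^{j'}\sum_{k\le m}q_kP_k(t^b).
$$
We have $\deg g\le j_1$ and $|g|_1\le e^m$, because $|P_k|_1\le(1+\sqrt2)^k$. For $k>m$, Hoeffding's inequality gives $q_k\le2e^{-k^2/(2\nu)}\le2e^{-2\beta k}$. Lemma \ref{lem:cheb} therefore gives
$$
\|t^j-g\|_*\le2M\sum_{k>m}e^{-\beta k}\le\frac{2M}\beta e^{-\beta m}.
$$
Define $f^{(j)}=\sum_ig_if^{(i)}$. Then
$$
\|t^j-f^{(j)}\|_*\le\frac{2M}\beta e^{-\beta m}+e^{m-a}\le\Big(1+\frac{2M}\beta\Big)e^{-a/(48L)} .
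$$
This is at most $e^{-a/(100L)}$ if $a_*$ is large enough in terms of $L$.
\end{proof}

A stage that multiplies the range of the table by about $L$ thus divides its accuracy by about $L$. The third condition of Definition \ref{def:regular} ensures that all but a bounded number of stages can be of this kind. This leads to our main result.

\begin{theorem}\label{thm:main}
For all $R,\theta>0$ there are constants $c,C>0$ and $B\ge0$, depending only on $R$ and $\theta$, with the following property. For all integers $N\ge h\ge1$ there is a list of at most $(2+\log(N/h))^B$ real polynomials $f$, with $\deg f\le h$ and $f(1)=1$, such that every $R$-regular orbit, in any dimension, satisfies
\begin{equation}\label{eq:main}
\|t^N-f\|_*\le C\exp\Big(-c\,h\Big(\frac hN\Big)^{1+\theta}\Big)
\end{equation}
for at least one $f$ in the list.
\end{theorem}
\begin{proof}
Fix an integer $\Lambda\ge3$ with $\Lambda^\theta\ge200$, and take $\eta$ and $a_*$ from Lemma \ref{lem:extend} with $L=2\Lambda$. Put
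$$
B=\Big\lfloor\frac{4\Lambda R^2}{\eta^2}\Big\rfloor,\qquad\kappa=\min\Big\{\frac12,\frac{\eta^2}{4R^2}\Big\},\qquad D=\Big\lceil\frac{2\Lambda}\kappa\Big\rceil .
$$
Let $N_i=h\Lambda^i$ and $S=\lceil\log_\Lambda(N/h)\rceil$, and define
$$
a_0=\kappa h/4,\qquad\bar a=a_0(200\Lambda)^{-S-BD}.
$$
Since $(200\Lambda)^S\le\Lambda^{(1+\theta)S}\le(\Lambda N/h)^{1+\theta}$, we have $\bar a\ge ch(h/N)^{1+\theta}$ for some $c=c(R,\theta)>0$. If $\bar a<a_*$, then \eqref{eq:main} holds with $f=1$ and $C=2e^{a_*}$. Assume from now on that $\bar a\ge a_*$. In particular, $\kappa h\ge1$.

Call $i\in\{0,\dots,S-1\}$ \emph{good} if the sum of $\ell_j$ over the window $\lfloor N_i/2\rfloor\le j<N_{i+1}$ is at most $\eta$, and \emph{bad} otherwise. On such a window $\sum_j1/(j+1)\le2\Lambda$. By the Cauchy--Schwarz inequality, a bad window thus has $\sum_j(j+1)\ell_j^2>\eta^2/(2\Lambda)$. Each $j$ lies in at most two windows, so at most $B$ indices are bad.

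Start from the monomials, regarded as a table of accuracy $a_0$ up to $N_0=h$. We extend the table from $N_i$ to $N_{i+1}$ as follows.

If $i$ is good, apply Lemma \ref{lem:extend} once, with $(j_0,j_1,j_2)=(\lfloor N_i/2\rfloor,N_i,N_{i+1})$. Here $j_2-j_0\le2\Lambda(j_1-j_0)$ and $j_1-j_0\ge h/2\ge2a_0$.

If $i$ is bad, let $w=\lfloor\kappa N_i\rfloor$, so that $w\ge\kappa N_i/2\ge2a_0$. When the table has reached an index $J$ with $N_i\le J<N_{i+1}$, apply the lemma with
$$
(j_0,j_1,j_2)=\big(J-w,\ J,\ \min\{J+w,N_{i+1}\}\big).
$$
The length condition holds because $j_0\ge N_i/2$, whence
$$
\Big(\sum_{j_0\le j<j_2}\ell_j\Big)^2\le R^2\,\frac{2w}{N_i/2}\le4\kappa R^2\le\eta^2 .
$$
At most $D$ such applications bring the table to $N_{i+1}$.

Altogether the lemma is applied at most $S+BD$ times, and each application divides the accuracy by $200\Lambda$. The accuracy thus stays in $[\bar a,a_0]$, so the hypothesis on $a$ always holds. We obtain a table up to $N_S\ge N$, and $\|t^N-f^{(N)}\|_*\le e^{-\bar a}$.

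Testing on $\psi=1$ gives $|1-f^{(N)}(1)|\le e^{-\bar a}$. Hence $f=f^{(N)}+1-f^{(N)}(1)$ satisfies $f(1)=1$ and \eqref{eq:main}. This polynomial depends on the orbit only through the set of bad indices. There are at most $(S+1)^B\le(2+\log(N/h))^B$ such sets.
\end{proof}

For a linear self-adjoint contraction, the truncated Chebyshev expansion predicts $\b v_N$ with error of order $\exp(-h^2/(2N))$. Theorem \ref{thm:main} recovers this exponent up to the factor $c(h/N)^\theta$. When $R$ is small enough in terms of $\theta$, we have $B=0$, and one set of coefficients serves all orbits.

\subsection{An example: gradient descent}
Let $\varphi:\RR^n\to\RR$ be convex, with Hessian $0\preceq H(\b a)\preceq I$. Assume that $\varphi$ extends holomorphically to $\{\|\im\b z\|_2<\varrho\}$ and that
\begin{equation}\label{eq:sc}
\big|\b y^*\big(H(\b a+\b w)-H(\b a)\big)\b z\big|\le\|H(\b a)^{1/2}\b y\|_2\,\|H(\b a)^{1/2}\b z\|_2
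\end{equation}
for all real $\b a$ and all complex $\b w,\b y,\b z$ with $\|\b w\|_2<\varrho$. This is a complex form of Bach's self-concordance condition \cite{bach}.

For example, \eqref{eq:sc} holds with $\varrho=1/3$ for any average of logistic losses $\log(1+e^{\b b^T\b v})$ with $\|\b b\|_2\le1$. Indeed, when a real $t$ is replaced by $t+s$ with $|s|\le1/3$, the second derivative of $\log(1+e^t)$ is multiplied by $(\cosh\frac s2+\tanh\frac t2\sinh\frac s2)^{-2}$, which is within distance $1$ of $1$.

\begin{corol}\label{cor:gd}
Let $\varphi$ be as above, with a minimizer $\b v_*$. Let $\b v_{k+1}=\b v_k-\nabla\varphi(\b v_k)$, with $\|\b v_0-\b v_*\|_2\le R\varrho$, and let $0<\theta<1$. For each $h\ge1$, one of at most $(3+\log h)^B$ affine combinations $\hat{\b v}$ of $\b v_0,\dots,\b v_h$ satisfies
$$
\varphi(\hat{\b v})-\varphi(\b v_*)\le C\varrho^2h^{-2+\theta}.
$$
The constants $B$ and $C$ depend only on $R$ and $\theta$. The coefficients of the combinations depend only on $R$, $\theta$ and $h$.
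\end{corol}
\begin{proof}
Use the norm $\|\cdot\|_2/\varrho$ for all $k$, and let $F(\b z)=\b z-\nabla\varphi(\b z)$. Writing $H=H(\b a)$, condition \eqref{eq:sc} gives
$$
|\b y^*F'(\b a+\b w)\b z|\le\|(I-H)^{1/2}\b y\|_2\|(I-H)^{1/2}\b z\|_2+\|H^{1/2}\b y\|_2\|H^{1/2}\b z\|_2\le\|\b y\|_2\|\b z\|_2 .
$$
So the first two conditions of Definition \ref{def:regular} hold.

Put $g_k=\varphi(\b v_k)-\varphi(\b v_*)$ and $e_k=\|\b v_k-\b v_*\|_2$. Convexity and the bound on the Hessian give the standard inequalities
$$
\|\b v_{k+1}-\b v_k\|_2^2\le2(g_k-g_{k+1}),\qquad2g_{k+1}\le e_k^2-e_{k+1}^2,\qquad2g_0\le e_0^2 .
$$
Hence $\sum_k(k+1)\|\b v_{k+1}-\b v_k\|_2^2\le2\sum_kg_k\le2e_0^2$, and the orbit is $\sqrt2R$-regular. Moreover $e_k\le e_0$ and $g_N\le e_0^2/(2N)$.

Apply Theorem \ref{thm:main} with $N=\lceil h^{2-\theta}\rceil$ to the function $\psi(\b z)=\b z-\b v_*$, whose norm on $\Omega$ is at most $(R+1)\varrho$. One combination in the list satisfies $\|\hat{\b v}-\b v_N\|_2\le C\varrho\exp(-ch^{\theta^2})$. The claim follows from $\varphi(\hat{\b v})-\varphi(\b v_*)\le2g_N+\|\hat{\b v}-\b v_N\|_2^2$.
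\end{proof}

A good combination can be selected by evaluating $\varphi$ on the list.

\begin{remark}
Smoothness alone does not allow any improvement of the order $1/h$. Let $\chi$ be even, convex and $C^\infty$, with $\chi(t)=|t|$ for $|t|\ge1/2$, and choose $\Gamma\ge1$ with $\chi''\le\Gamma$. Starting from $0$, gradient descent has the same first $h$ iterates for $\chi(t-2)/(\Gamma h)$ and for $\chi(t-4)/(\Gamma h)$. Every point has objective error at least $1/(2\Gamma h)$ for one of these two functions. The small gains that remain possible for general smooth convex functions are studied in \cite{luner}.
\end{remark}

\section{Extrapolated power method for $\ell^p$-eigenvectors}\label{sec:method}
For the power sequence, the coefficients can be computed from the iterates alone, without knowing $R$ or $\theta$ and without searching a list. The method is shown in Algorithm \ref{alg}, where $\Pi=I-\uno\uno^T/n$. It uses $h+1$ evaluations of $T$ and $O(nh^2+h^3)$ further operations. The minimum in line \ref{line:min} is attained because the matrix $\mathcal M$ is positive semidefinite, as we show below, and any minimizer may be used.

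\begin{algorithm}[t]
\caption{Kernel extrapolation of the power sequence}\label{alg}
\DontPrintSemicolon
\KwIn{$\b x_0>0$, $p>d$, $h\ge1$}
Compute $\b x_1,\dots,\b x_{h+1}$ by \eqref{eq:power}\;
$\b s_k=(d-1)\,\Pi\log(\b x_k/\b x_0)$ for $0\le k\le h+1$\;
$\mathcal K_{kl}=\prod_{i=1}^n\big(1-\tanh s_{k,i}\tanh s_{l,i}\big)^{-1}$ for $0\le k,l\le h+1$\;
$\mathcal M_{kl}=\mathcal K_{k+1,l+1}-\mathcal K_{k+1,l}-\mathcal K_{k,l+1}+\mathcal K_{kl}$ for $0\le k,l\le h$\;
Minimize $\b f^T\mathcal M\b f$ over $\b f\in\RR^{h+1}$ with $\sum_kf_k=1$, and call the minimum $r_h^2$\;\label{line:min}
$\b y=\exp\big(\sum_{k=0}^hf_k\log\b x_k\big)$ and $\hat{\b x}_h=\b y/\|\b y\|_p$\;
\end{algorithm}

For $\|\im\b s\|_\infty<\pi/4$, let $\Xi(\b s)\in\ell^2$ be the family of all monomials in $\tanh s_1,\dots,\tanh s_n$. Then
\begin{equation}\label{eq:Xi}
\|\Xi(\b s)\|^2=\prod_i\frac1{1-|\tanh s_i|^2}=\prod_i\frac{|\cosh s_i|^2}{\cos(2\im s_i)} ,
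\end{equation}
so $\Xi$ is locally bounded and holomorphic. Since $\mathcal K_{kl}=\langle\Xi(\b s_k),\Xi(\b s_l)\rangle$, the matrix $\mathcal M$ is a Gram matrix, and
\begin{equation}\label{eq:r}
r_h=\min_{\sum_kf_k=1}\Big\|\sum_{k=0}^hf_k\big(\Xi(\b s_{k+1})-\Xi(\b s_k)\big)\Big\| .
\end{equation}
The coefficients are therefore those of reduced rank extrapolation \cite{sidibook} for the sequence $\Xi(\b s_k)$. Computing coefficients from an auxiliary sequence is the idea behind the coupled Shanks transformations of \cite{brezinski}. Krylov methods for composition operators in reproducing kernel spaces are used in dynamic mode decomposition \cite{kawahara}. Our kernel is chosen to match the domain in Lemma \ref{lem:strip}.

\subsection{An a posteriori error bound}
For a nonlinear sequence, a small combination of the differences $\b x_{k+1}-\b x_k$ does not imply a small error when the coefficients are large. The quantity \eqref{eq:r} does imply a small error, and this requires no symmetry.

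\begin{theorem}\label{thm:post}
There is an absolute constant $C_0$ such that, for every $\T\ge0$ with $T(\uno)>0$, every $p>d\ge2$ and every $\b x_0>0$,
$$
d_H(\hat{\b x}_h,\b u)\le\frac{C_0}{\tau}\big(d_H(\b x_0,\b u)+\log2n\big)\,r_h .
$$
In particular, $d_H(\hat{\b x}_h,\b u)=O(\gamma^h)$ as $h\to\infty$.
\end{theorem}
\begin{proof}
Choose the multiple of $\b x_0$ in Section \ref{sec:tensor} so that $\|\b v_0\|_\infty\le d_H(\b x_0,\b u)$. Fix $i$ and $j$, and define
$$
\psi(\b z)=\sum_{m\ge0}\big(F^m(\b z)_i-F^m(\b z)_j\big),\qquad(d-1)\|\im\b z\|_\infty<\pi/4 .
$$
By Lemma \ref{lem:strip}, $\psi$ is holomorphic and $|\psi(\b z)|\le2\sqrt2\|\b z\|_\infty/\tau$. It is unchanged when a real multiple of $\uno$ is added to $\b z$, and $\psi(\b v_k)-\psi(\b v_{k+1})=v_{k,i}-v_{k,j}$.

Consider the function $\boldsymbol\zeta\mapsto\psi(\b v_0+\artanh(\boldsymbol\zeta)/(d-1))$ on the unit polydisc, and let $\b c$ be the family of its Taylor coefficients. For $|\zeta|<1$,
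$$
e^{|\artanh\zeta|}\le\sqrt2\,e^{\pi/4}\big(|1-\zeta|^{-1/2}+|1+\zeta|^{-1/2}\big),
$$
and the right-hand side has uniformly bounded means over circles centered at $0$. If $\boldsymbol\zeta$ is uniformly distributed on a product of such circles, then $\Pr(\|\artanh\boldsymbol\zeta\|_\infty>t)\le Cne^{-t}$. Hence $\EE\|\artanh\boldsymbol\zeta\|_\infty^2\le C\log^22n$, and Parseval's identity gives
$$
\|\b c\|_{\ell^2}\le\frac{C_0}\tau\big(d_H(\b x_0,\b u)+\log2n\big).
$$

The vector $\b v_0+\b s_k/(d-1)$ differs from $\b v_k$ by a real multiple of $\uno$, so $\psi(\b v_k)=\b c^T\Xi(\b s_k)$. Consequently
$$
\log\frac{\hat x_{h,i}\,u_j}{u_i\,\hat x_{h,j}}=\sum_kf_k(v_{k,i}-v_{k,j})=\b c^T\sum_kf_k\big(\Xi(\b s_k)-\Xi(\b s_{k+1})\big)\le\|\b c\|_{\ell^2}\,r_h .
$$
Taking the maximum over $i$ and $j$ proves the bound. The last claim follows from $r_h\le\|\Xi(\b s_{h+1})-\Xi(\b s_h)\|=O(\gamma^h)$.
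\end{proof}

\subsection{Convergence analysis for symmetric tensors}
With $u_{\min}=\min_iu_i$, we measure the distance from $\b x>0$ to $\b u$ by
\begin{equation}\label{eq:R}
\mathcal R(\b x)=\min_{t>0}\Big(\sum_i\Big(\frac{u_i}{u_{\min}}\Big)^p\log^2\frac{tx_i}{u_i}\Big)^{1/2}.
\end{equation}
If $\b u$ is constant, as it is for the adjacency tensor of a regular hypergraph, then $\mathcal R(\b x)=\|\Pi\log\b x\|_2$.

Throughout this subsection, $\T$ is symmetric, $d\ge3$, $d<p\le d+1$ and $\mathcal R(\b x_0)\le R$. We take $\b v_0=\log(t\b x_0/\b u)$, with $t$ optimal in \eqref{eq:R}. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $R$, and on $\theta$ where it appears.

With $\lambda=1$, the numbers $t_{i_1\dots i_d}u_{i_1}\cdots u_{i_d}$ form the law of an exchangeable random tuple $(I_1,\dots,I_d)$ with marginal $\boldsymbol\pi=\b u^p$. In this notation,
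\begin{equation}\label{eq:Fprob}
F(\b v)_i=\frac1{p-1}\log\EE\big[e^{v_{I_2}+\dots+v_{I_d}}\mid I_1=i\big].
\end{equation}
Write $\|\b v\|_\pi^2=\sum_i\pi_i|v_i|^2$ and $\pi_{\min}=\min_i\pi_i$. Then $\|\b v_0\|_\pi^2\le R^2\pi_{\min}$, and $\|\b v_k\|_\infty\le\|\b v_0\|_\infty\le R$ for all $k$. The next two lemmas verify the conditions of Definition \ref{def:regular}, uniformly in $p$ and $n$.

\begin{lemma}\label{lem:steps}
We have $\|\b v_k\|_2\le C\gamma^{k/2}$ and $\sum_k(k+1)\|\b v_{k+1}-\b v_k\|_\pi^2\le C\pi_{\min}$.
\end{lemma}
\begin{proof}
Let $\b v$ be real with $\|\b v\|_\infty\le R$. Put
$$
\boldsymbol\Delta=F(\b v)-\b v,\qquad Y=\frac1{d-1}\sum_{l=2}^dv_{I_l},\qquad\mathcal E(\b v)=\tau\|\b v\|_\pi^2+\EE(v_{I_1}-v_{I_2})^2 .
$$

We first show that $\mathcal E(\b v_k)$ is summable. Let $\phi(t)=e^{(p-1)t}-1-(p-1)t$ and $D(\b v)=\sum_i\pi_i\phi(v_i)$, so that $c\|\b v\|_\pi^2\le D(\b v)\le C\|\b v\|_\pi^2$. Apply Jensen's inequality for the convex function $y-1-\log y$ to \eqref{eq:Fprob}, and then use the convexity of $\phi$ with $\phi(0)=0$. This gives
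$$
D(F(\b v))\le\EE\phi(\gamma Y)\le\gamma\,\EE\phi(Y).
$$
The function $\phi$ is strongly convex on $[-R,R]$, and $Y$ is an average of at least two terms. Hence $\EE\phi(Y)\le D(\b v)-c\,\EE(v_{I_2}-v_{I_3})^2$. As $\gamma\ge2/3$, it follows that
$$
D(F(\b v))\le\gamma D(\b v),\qquad D(\b v)-D(F(\b v))\ge c\,\mathcal E(\b v).
$$
Since $\|\b v\|_2^2\le\|\b v\|_\pi^2/\pi_{\min}$, the first inequality proves the first claim. The second gives
\begin{equation}\label{eq:sumE}
\sum_k\mathcal E(\b v_k)\le C\pi_{\min}.
\end{equation}

Next we show that the steps become small. From
$$
\Delta_i=-\tau v_i+\frac1{p-1}\log\EE\big[e^{(d-1)(Y-v_i)}\mid I_1=i\big]
$$
we get $|\Delta_i|\le\tau|v_i|+C\,\EE[\,|Y-v_i|\mid I_1=i]$. Thus $\|\boldsymbol\Delta\|_\pi^2\le C\mathcal E(\b v)$. By \eqref{eq:sumE}, the steps $\boldsymbol\Delta_k=\b v_{k+1}-\b v_k$ satisfy
\begin{equation}\label{eq:sumD}
\sum_k\|\boldsymbol\Delta_k\|_\pi^2\le C\pi_{\min},\qquad\sum_k\|\boldsymbol\Delta_k\|_\infty^2\le C .
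\end{equation}
Because $\|\boldsymbol\Delta_k\|_\infty$ is nonincreasing, it is at most $C/\sqrt{k+1}$.

Finally we use a descent argument. Define
\begin{align*}
V(\b v)&=\EE\Big[\frac{e^{pv_{I_1}}-1}p-\frac{e^{v_{I_1}+\dots+v_{I_d}}-1}d\Big]\\
&=\EE\int_0^{v_{I_1}}(e^{ps}-e^{ds})\,ds+\frac1d\,\EE\Big[\frac1d\sum_{l=1}^de^{dv_{I_l}}-e^{v_{I_1}+\dots+v_{I_d}}\Big].
\end{align*}
The second form shows that $0\le V(\b v)\le C\mathcal E(\b v)$. In the first form of $V(\b v+\boldsymbol\Delta)$, use $e^{\Delta_{I_1}+\dots+\Delta_{I_d}}\ge1+\sum_l\Delta_{I_l}$. Exchangeability and \eqref{eq:Fprob} then yield
$$
V(\b v)-V(F(\b v))\ge\sum_i\pi_ie^{pv_i}\Big(\Delta_ie^{(p-1)\Delta_i}-\frac{e^{p\Delta_i}-1}p\Big).
$$
The expression in parentheses equals $(p/2-1)\Delta_i^2+O(|\Delta_i|^3)$, and $p>3$. So there is $k_0\le C$ such that $V(\b v_k)-V(\b v_{k+1})\ge c\|\boldsymbol\Delta_k\|_\pi^2$ for all $k\ge k_0$. Summing twice and using \eqref{eq:sumE},
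$$
\sum_{k\ge k_0}(k-k_0+1)\|\boldsymbol\Delta_k\|_\pi^2\le C\sum_{j\ge k_0}V(\b v_j)\le C\pi_{\min}.
$$
Together with \eqref{eq:sumD}, this proves the second claim.
\end{proof}

\begin{lemma}\label{lem:regular}
The orbit $(\b v_k)$ is $C$-regular, with unit balls $B_k\subseteq\{\|\b w\|_2<1/(4d)\}$.
\end{lemma}
\begin{proof}
We begin with a scalar inequality. If $X$ is a complex random variable with $|X|\le1/4$, then
\begin{equation}\label{eq:scalar}
|\log\EE e^X|^2\le\EE|X|^2 .
\end{equation}
To see this, let $m=\EE X$ and $s=\EE|X-m|^2\le1/16$. We have $\EE e^{X-m}=1+\omega$ with $|\omega|\le e^{1/2}s/2$, so $|\log(1+\omega)|\le s$. Therefore
$$
|\log\EE e^X|^2\le(|m|+s)^2\le|m|^2+s=\EE|X|^2 .
$$

Now fix $k$. Reweight the law of $(I_1,\dots,I_d)$ by $\exp(\sum_lv_{k,I_l})$ and normalize it. The new law is exchangeable. Denote its expectation by $\EE^k$ and its marginal by $\boldsymbol\pi^k$, so that $e^{-2dR}\le\pi_i^k/\pi_i\le e^{2dR}$. Define
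$$
\|\b w\|_{(k)}^2=16d^2\,\frac{\sum_i\pi_i^k|w_i|^2}{\min_i\pi_i^k}.
$$
Then $4d\|\b w\|_2\le\|\b w\|_{(k)}\le C\|\b w\|_\pi/\sqrt{\pi_{\min}}$. This gives the stated inclusion and shows that $\Omega\subset\Sigma^n$. By Lemma \ref{lem:steps}, it also gives the third condition of Definition \ref{def:regular}.

For $\b w\in B_k$, put $X=w_{I_2}+\dots+w_{I_d}$. Then $|X|\le1/4$, and
$$
F(\b v_k+\b w)_i-F(\b v_k)_i=\frac1{p-1}\log\EE^k[e^X\mid I_1=i].
$$
Apply \eqref{eq:scalar} conditionally on $I_1$, and use $\EE^k|X|^2\le(d-1)^2\sum_i\pi^k_i|w_i|^2$. We obtain
$$
\|F(\b v_k+\b w)-\b v_{k+1}\|_{(k)}\le\gamma\|\b w\|_{(k)},
$$
which is the first condition. Finally, $\pi_i^kF'(\b v_k)_{ij}$ is $\gamma$ times the reweighted probability that $(I_1,I_2)=(i,j)$. It is symmetric in $i$ and $j$, which is the second condition.
\end{proof}

We can now bound the convergence rate of Algorithm \ref{alg}.

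\begin{theorem}\label{thm:tensor}
Let $d\ge3$ and $R,\theta>0$. There are $c,C>0$, depending only on $d$, $R$ and $\theta$, such that the following holds. Let $\T\ge0$ be any symmetric tensor with $d$ modes and $T(\uno)>0$, let $d<p\le d+1$, and let $\b x_0>0$ satisfy $\mathcal R(\b x_0)\le R$. Then, for all $h\ge1$,
$$
d_H(\hat{\b x}_h,\b u)\le C\,\frac{\log2n}{p-d}\,\exp\big(-c\,(p-d)^{1/2+\theta}\,h\big).
$$
\end{theorem}
\begin{proof}
Let $\Psi(\b z)=\Xi((d-1)\Pi(\b z-\b v_0))$, so that $\Psi(\b v_k)=\Xi(\b s_k)$. By Lemmas \ref{lem:steps} and \ref{lem:regular}, both $\Omega$ and $F(\Omega)$ lie in a convex set
$$
\mathcal U=\{\b z:\|\re\b z\|_2<C,\ \|\im\b z\|_2<1/(4d)\}.
$$
For $\b z\in\mathcal U$, the argument $\b s$ of $\Xi$ satisfies $\|\b s\|_2\le C$ and $\|\im\b s\|_2<1/4$. By \eqref{eq:Xi},
$$
\|\Psi(\b z)\|^2\le\exp\big(\|\b s\|_2^2+4\|\im\b s\|_2^2\big)\le C .
$$
Hence $\psi=\Psi\circ F-\Psi$ is holomorphic and bounded by $C$ on $\Omega$. Cauchy's estimate for $\Psi$ along the real segment from $\b v_N$ to $\b v_{N+1}$ gives
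$$
\|\psi(\b v_N)\|\le C\|\b v_{N+1}-\b v_N\|_2\le Ce^{-\tau N/2}.
$$
Take $N=\lceil h/\sqrt\tau\rceil$, and let $f$ be a polynomial given by Theorem \ref{thm:main}, applied with $2\theta$ in place of $\theta$. Its coefficients are admissible in \eqref{eq:r}, so
$$
r_h\le\Big\|\sum_kf_k\psi(\b v_k)\Big\|\le C\|t^N-f\|_*+\|\psi(\b v_N)\|\le C\exp\big(-c\,\tau^{1/2+\theta}h\big).
$$
The result follows from Theorem \ref{thm:post}, since $d_H(\b x_0,\b u)\le2R$ and $(p-d)/d\le\tau\le p-d$.
\end{proof}

Two comments are in order. First, Theorem \ref{thm:tensor} applies to every positive starting vector, but the constants in our proof deteriorate very quickly as $R$ grows, and $\mathcal R(\b x_0)$ may be large when $n$ is large or $\b u$ is badly scaled. Since $\mathcal R(\b x)\le d_H(\b x,\b u)/\sqrt{\pi_{\min}}$, one can always reach $R=1$ by first taking $\lceil\tau^{-1}\log(1+d_H(\b x_0,\b u)/\sqrt{\pi_{\min}})\rceil$ ordinary power steps. This number does not depend on the final accuracy.

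Second, the coefficients produced by our proofs may be exponentially large in $h$. We make no claim about stability in fixed precision.

\subsection{Dependence upon the parameter $p$}
We now show that the exponent $1/2$ in Theorem \ref{thm:tensor} cannot be lowered. We also show that bounding the Hilbert distance in place of \eqref{eq:R} does not allow any exponent below $1$. An \emph{extrapolation rule} is any function, linear or not, that assigns a positive vector $\hat{\b x}$ to $(\b x_0,\dots,\b x_h)$. As in the classical lower bounds for convex optimization \cite{nemirovsky}, the proof uses the finite speed at which information travels along a path.

\begin{proposition}\label{prop:lower}
Let $d\ge2$, $0<\ep=p-d\le1$, $h\ge1$ and $n=h+2$. There is $c_d>0$, depending only on $d$, such that for every extrapolation rule each of the following occurs for some symmetric $\T\ge0$ of size $n$ with $T(\uno)>0$ and some $\b x_0>0$:
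\begin{enumerate}
\item $\mathcal R(\b x_0)\le1$ and $d_H(\hat{\b x},\b u)\ge c_d\,\ep\,n^{-1/2}e^{-h\sqrt{2\ep}}$;
\item $d_H(\b x_0,\b u)\le1$ and $d_H(\hat{\b x},\b u)\ge c_d\,\ep\,e^{-2h\ep}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Index the coordinates by $0,\dots,h$ and an extra symbol $*$. Let $W$ be a stochastic matrix that is tridiagonal on $\{0,\dots,h\}$ and has $W_{**}=1$. Suppose that $m_iW_{ij}=m_jW_{ji}$ for some $\b m>0$. Put $\b x_0=\b m^{1/p}$ and $\b y=\b x/\b x_0$. For $0<\delta\le1$, let $\T$ be the symmetric nonnegative tensor with
$$
\b x^TT(\b x)=\sum_{i,j}m_iW_{ij}\,y_i^{d-1}y_j+\delta m_0y_0^d .
$$
In the variables $\b y$, the unnormalized power iteration starts at $\uno$ and maps $\b y$ to $\b y'$, where
\begin{equation}\label{eq:chain}
(y_i')^{p-1}=\frac{d-1}d\,y_i^{d-2}(W\b y)_i+\frac1d\,(W\b y^{d-1})_i+\delta\,y_0^{d-1}\,1_{\{i=0\}} .
\end{equation}
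The iterates increase and are bounded by $(1+\delta)^{1/\ep}\uno$. They thus converge to a vector $e^{\b v}$ proportional to $\b u/\b x_0$, with
$$
0\le v_i\le\delta/\ep,\qquad v_*=0,\qquad v_0\ge\frac{\log(1+\delta)}{p-1}\ge\frac\delta{2d}.
$$
Jensen's inequality in \eqref{eq:chain} gives $(p-1)v_i\ge\frac{d-1}d\big((d-2)v_i+2(W\b v)_i\big)$. It follows that
\begin{equation}\label{eq:super}
W\b v\le(1+\ep)\b v .
\end{equation}

Form a second tensor by moving the entries $W_{h-1,h}$ and $W_{h,h-1}$ to the diagonal. For both tensors, the $k$-th iterate has $y_i=1$ for $k\le i\le h$. The two updates coincide as long as $y_{h-1}=y_h$, so the vectors $\b x_0,\dots,\b x_h$ are the same for both. The limit for the second tensor obeys the same bounds $0\le v_i\le\delta/\ep$, but its logarithm vanishes at both $h$ and $*$. The two eigenvectors are therefore at Hilbert distance at least $v_h$, where $\b v$ refers to the first tensor. The rule has error at least $v_h/2$ on one of them.

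For the first statement, let $\b m=\uno$ and let $W$ be the simple random walk on the path, with holding probability $1/2$ at both ends. Take $\delta=\ep e^{-d}/\sqrt n$, so that $\mathcal R(\b x_0)\le e^{p/2-d}\le1$ for both tensors. Let $q>1$ solve $q+1/q=2+2\ep$; then $q\le e^{\sqrt{2\ep}}$. By \eqref{eq:super}, $v_{h-1}\le(1+2\ep)v_h\le qv_h$. Downward induction in \eqref{eq:super} gives $v_{i-1}\le qv_i$ for $1\le i\le h$. Hence $v_h\ge v_0e^{-h\sqrt{2\ep}}$.

For the second statement, let $m_i=\ep^i$ and $m_*=1$. Take $W_{i,i-1}=1/(1+\ep)$ and $W_{i-1,i}=\ep/(1+\ep)$ for $1\le i\le h$, with the remaining mass on the diagonal. Take $\delta=\ep$, so that $d_H(\b x_0,\b u)\le1$ for both tensors. Now \eqref{eq:super} gives $v_{i-1}\le(1+\ep)^2v_i$, and hence $v_h\ge v_0e^{-2h\ep}$.
\end{proof}

\section{Conclusions}
We proved that orbits which are regular in the sense of Definition \ref{def:regular} can be extrapolated at almost the Chebyshev rate. The constants do not depend on the dimension, and the starting point need not be close to the solution. For symmetric nonnegative tensors with $d\ge3$ modes, $T(\uno)>0$ and $d<p\le d+1$, this gives a positivity-preserving extrapolation of the power method. When the weighted distance \eqref{eq:R} is bounded, its cost per digit in exact arithmetic is $O((p-d)^{-1/2-\theta})$, and no extrapolation rule has an exponent below $1/2$. It remains open whether the loss $\theta$ can be removed, and what the correct dependence on $R$ is.

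\begin{thebibliography}{99}
\bibitem{bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.}, 4:384--414, 2010.
\bibitem{barre} M.~Barr\'e, A.~Taylor, and A.~d'Aspremont. Convergence of a constrained vector extrapolation scheme. \emph{SIAM J. Math. Data Sci.}, 4:979--1002, 2022.
\bibitem{brezinski} C.~Brezinski, M.~Redivo-Zaglia, and Y.~Saad. Shanks sequence transformations and Anderson acceleration. \emph{SIAM Rev.}, 60:646--669, 2018.
\bibitem{carne} T.~K. Carne. A transmutation formula for Markov chains. \emph{Bull. Sci. Math.}, 109:399--405, 1985.
\bibitem{cipolla} S.~Cipolla, M.~Redivo-Zaglia, and F.~Tudisco. Shifted and extrapolated power methods for tensor $\ell^p$-eigenpairs. arXiv:1909.11964, 2019.
\bibitem{friedland} S.~Friedland, S.~Gaubert, and L.~Han. Perron--Frobenius theorem for nonnegative multilinear forms and extensions. \emph{Linear Algebra Appl.}, 438:738--749, 2013.
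\bibitem{gautier} A.~Gautier, F.~Tudisco, and M.~Hein. The Perron--Frobenius theorem for multi-homogeneous mappings. \emph{SIAM J. Matrix Anal. Appl.}, 40:1179--1205, 2019.
\bibitem{jbilou} K.~Jbilou. A survey of scalar and vector extrapolation. arXiv:2602.01301, 2026.
\bibitem{kawahara} Y.~Kawahara. Dynamic mode decomposition with reproducing kernels for Koopman spectral analysis. In \emph{Advances in Neural Information Processing Systems 29}, 2016.
\bibitem{koopman} B.~O. Koopman. Hamiltonian systems and transformation in Hilbert space. \emph{Proc. Natl. Acad. Sci. USA}, 17:315--318, 1931.
\bibitem{leferrand} H.~Le~Ferrand. The quadratic convergence of the topological epsilon algorithm for systems of nonlinear equations. \emph{Numer. Algorithms}, 3:273--283, 1992.
\bibitem{lerman} G.~Lerman and T.~Zhang. When windowed Anderson acceleration converges faster. arXiv:2610.30073, 2026.
\bibitem{lins} B.~Lins. Convergence of iterates in nonlinear Perron--Frobenius theory. arXiv:2207.14098, 2022.
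\bibitem{luner} A.~Luner and B.~Grimmer. On averaging and extrapolation for gradient descent. Preprint, 2024.
\bibitem{nemirovsky} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{newman} D.~J. Newman and T.~J. Rivlin. Approximation of monomials by lower degree polynomials. \emph{Aequationes Math.}, 14:451--455, 1976.
\bibitem{quartz} T.~Quartz, J.~Liu, and H.~De~Sterck. On the global convergence of Anderson acceleration. arXiv:2612.02735, 2026.
\bibitem{rugh} H.~H. Rugh. Cones and gauges in complex spaces: spectral gaps and complex Perron--Frobenius theory. \emph{Ann. of Math.}, 171:1707--1752, 2010.
\bibitem{scieur} D.~Scieur, A.~d'Aspremont, and F.~Bach. Regularized nonlinear acceleration. \emph{Math. Program.}, 179:47--83, 2020.
\bibitem{sidibook} A.~Sidi. \emph{Vector Extrapolation Methods with Applications}. SIAM, 2017.
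\bibitem{sidi} A.~Sidi. A convergence study for reduced rank extrapolation on nonlinear systems. \emph{Numer. Algorithms}, 84:957--982, 2020.
\bibitem{trefethen} L.~N. Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT}, 60:901--915, 2020.
\end{thebibliography}
\end{document}
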